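\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{multicol}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newcommand{\NAE}{\operatorname{NAE}}

\title{A short proof that \textsc{Monotone 3-Sat-$(2,2)$} is NP-complete}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a short proof of Döcker's theorem that \textsc{Monotone 3-Sat} is NP-complete for formulas whose clauses are pairwise different, have three distinct variables each, and together contain every literal exactly twice. The original proof rests on a gadget with 42 clauses, parts of which were found and verified by computer. Ours needs no computer. We make a formula monotone at the price of some 2-clauses, merge these with a five-clause gadget until only two are left, and remove the last two by taking three copies of the formula. The only result we assume is the NP-completeness of \textsc{3-SAT}.
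\end{abstract}

\section{Introduction}

Restricted versions of \textsc{3-SAT} are convenient starting points for hardness proofs, since every restriction leaves a reduction with fewer cases to handle. Two restrictions are particularly common. One is to require that clauses be \emph{monotone}, i.e., that their variables be all negated or all unnegated~\cite{gold78}. The other is to bound the number of appearances of each variable~\cite{tovey84}. In particular, Berman et al.~\cite{berman03} proved hardness of \textsc{3-Sat-$(2,2)$}, where each literal appears exactly twice. Throughout this article, the three variables of a clause in any variant of \textsc{3-SAT} have to be \emph{distinct}.

Darmann and Döcker~\cite[Cor.\,2 and Thm.\,4]{darmann19} combined the two restrictions. They showed that \textsc{Monotone 3-Sat-$(k,k)$}, where each literal appears exactly $k$ times, is NP-complete for fixed $k \geq 3$, and that for $k=2$ it is NP-complete unless all instances are satisfiable. Döcker~\cite{doecker19} then found an unsatisfiable instance for $k=2$, and also sketched two direct reductions (see also the journal article~\cite{darmann21}; our comparisons refer to~\cite{doecker19}). All three of his arguments depend on one gadget with 42 clauses and 32 variables. Its correctness comes down to the unsatisfiability of two formulas, with 13 and 20 clauses, that were produced by a computer search and refuted by a SAT solver. We are not aware of an earlier proof that does without such a gadget.

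Here we prove the case $k=2$ by a reduction with three steps, each of which is verified in a few lines. The ingredients are not new. The first step is the standard way of making a formula monotone, usually credited to Gold~\cite{gold78}. The four 3-clauses used in the second step already occur inside Döcker's gadget, as clauses 8--11 in~\cite[Sec.\,3]{doecker19}. The third step relies on the observation behind an enforcer of Berman et al.~\cite{berman03}. What we add is to \emph{iterate} the second step over the whole formula. Instead of simulating each unwanted clause by a gadget of its own, we trade two 2-clauses for one until just two remain, and deal with those once.

Section~\ref{sec:prelim} fixes the notation, and Section~\ref{sec:construction} contains the reduction from \textsc{3-Sat-$(2,2)$} and its consequences. To keep the article self-contained, the appendix gives a short proof that \textsc{3-Sat-$(2,2)$} is NP-hard. We do not revisit the results of~\cite{doecker19} on quantified formulas or on \textsc{Not-All-Equal Sat}.

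\section{Preliminaries}\label{sec:prelim}

Each variable $x$ has two \emph{literals}, $x$ and $\overline{x}$. A \emph{$k$-clause} is a set of $k$ literals of $k$ distinct variables. It is \emph{positive} if none of its variables is negated, \emph{negative} if all of them are, and \emph{monotone} in either case. A \emph{formula} is a finite nonempty set of clauses. When we speak of \emph{every literal} of a formula, we mean both literals of each of its variables. A truth assignment $\beta$ maps the variables to $\{T,F\}$, and it \emph{satisfies} a formula if each clause contains a true literal. Two formulas are \emph{equisatisfiable} if both or neither can be satisfied. We study the following problem.

\begin{center}
\noindent\fbox{\parbox{.95\textwidth}{
\textsc{Monotone 3-Sat-$(2,2)$}\\
{\bf Input.} A formula consisting of pairwise different monotone 3-clauses in which every literal appears in exactly two clauses.\\
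{\bf Question.} Is the formula satisfiable?
}}
\end{center}

Dropping the word ``monotone'' gives \textsc{3-Sat-$(2,2)$}, and replacing ``two'' by $k$ gives \textsc{Monotone 3-Sat-$(k,k)$}. All these problems are in NP.

\medskip
\noindent{\bf Enforcers.} An \emph{enforcer} is a set of clauses that imposes a condition on given literals with the help of new variables. Every use of an enforcer gets its own new variables. Indices $i \in \{1,2,3\}$ are read cyclically, so that $a_{3+1}=a_1$. The two clauses
\[
\NAE(a_1,a_2,a_3) := \bigl\{\{a_1,a_2,a_3\},\ \{\overline{a_1},\overline{a_2},\overline{a_3}\}\bigr\}
\]
say that $a_1,a_2,a_3$ do not all have the same value. Going around the cycle, we see that
\begin{equation}\label{eq:cycle}
\beta \text{ satisfies } \NAE(a_1,a_2,a_3)
\iff \beta(a_i)=F \text{ and } \beta(a_{i+1})=T \text{ for some } i.
\end{equation}
For literals $\ell_1,\ell_2,\ell_3$, not necessarily distinct, the enforcer of Berman et al.~\cite{berman03} is
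\[
\mathcal{S}(\ell_1,\ell_2,\ell_3) := \NAE(a_1,a_2,a_3) \cup \bigl\{\{\ell_i, a_i, \overline{a_{i+1}}\} \mid i=1,2,3\bigr\}.
\]
An assignment can be extended to $a_1,a_2,a_3$ so as to satisfy this enforcer if and only if it makes some $\ell_i$ true. Indeed, the index $i$ given by~\eqref{eq:cycle} forces $\ell_i$ to be true. Conversely, if $\ell_i$ is true, we set $a_i$ false and the other two new variables true.

\section{Construction of an equisatisfiable instance of \textsc{Monotone 3-Sat-$(2,2)$}}\label{sec:construction}

Let $\varphi$ be an instance of \textsc{3-Sat-$(2,2)$} with $n$ variables and $m$ clauses. Counting appearances of literals gives $4n=3m$, so $n$ is a positive multiple of~3.

Our intermediate formulas contain 2-clauses, and each 2-clause will eventually be extended to a 3-clause in two ways. Therefore we count its literals double. We call a formula \emph{admissible} if it consists of monotone 2-clauses and monotone 3-clauses, and every literal appears either
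\begin{itemize}
\item in two 3-clauses and nowhere else, or
\item in one 2-clause and nowhere else.
\end{itemize}
The admissible formulas without 2-clauses are exactly the instances of \textsc{Monotone 3-Sat-$(2,2)$}.

\medskip
\noindent{\bf Step 1: Making the clauses monotone.}
For each variable $x$ of $\varphi$, take two new variables $x^+$ and $x^-$. Replace the literal $x$ by $x^+$ and the literal $\overline{x}$ by $x^-$ everywhere, and add the clause
\[
\{\overline{x^+},\overline{x^-}\}.
\]
The clauses of $\varphi$ become positive and stay pairwise different. Each new variable appears unnegated in two 3-clauses and negated in one 2-clause. Hence the result is admissible. It has $n$ negative 2-clauses and no positive ones.

The result is also equisatisfiable with $\varphi$. Given a satisfying assignment for $\varphi$, we give $x^+$ the value of $x$ and $x^-$ the value of $\overline{x}$. Given one for the new formula, we give $x$ the value of $x^+$. This satisfies $\varphi$: whenever $x^-$ is true, the added clause makes $x^+$ false, and so $\overline{x}$ is true.

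\medskip
\noindent{\bf Step 2: Merging 2-clauses.}
Suppose that an admissible formula has two different negative 2-clauses $C$ and $D$. To \emph{merge} them, take new variables $a,b$ and replace $C$ and $D$ by the following clauses:
\begin{multicols}{3}
\begin{enumerate}
\item $C \cup \{\overline{a}\}$
\item $C \cup \{\overline{b}\}$
\item $D \cup \{\overline{a}\}$
\item $D \cup \{\overline{b}\}$
\item $\{a,b\}$
\end{enumerate}
\end{multicols}
If these clauses are satisfied, then $a$ or $b$ is true by clause~5, and so $C$ and $D$ are satisfied by clauses 1--4. Conversely, if $C$ and $D$ are satisfied, setting $a$ and $b$ true satisfies all five clauses. Thus the new formula is equisatisfiable with the old one.

It is again admissible. The five clauses are monotone and pairwise different. The literals $\overline{a}$, $\overline{b}$ and those of $C$ and $D$ now appear in two 3-clauses each and nowhere else, while the literals $a$ and $b$ appear only in clause~5. Two positive 2-clauses are merged in the same way, with $a,b$ and $\overline{a},\overline{b}$ interchanged.

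Starting with the formula from Step~1, we merge as long as there are two 2-clauses of the same sign. A merge replaces two 2-clauses of one sign by a single one of the other sign. Hence the process stops, and it leaves at least one 2-clause and at most one of each sign. The number of negative 2-clauses minus the number of positive 2-clauses starts at $n$ and changes by $\pm 3$ with each merge. It is thus always a multiple of~3, so its final value is~$0$. Consequently, after $n-2$ merges, we have an admissible formula $\psi$, equisatisfiable with $\varphi$, whose only 2-clauses are one positive clause $P$ and one negative clause $N$.

\medskip
\noindent{\bf Step 3: Removing the last two 2-clauses.}
Take three copies $\psi_1,\psi_2,\psi_3$ of $\psi$ with no variables in common, and let $P_i$ and $N_i$ be the copies of $P$ and $N$ in $\psi_i$. It is enough to enforce both 2-clauses in \emph{one} of the copies. For new variables $u_1,u_2,u_3$, let
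\[
\mathcal{R}(u_1,u_2,u_3) := \NAE(u_1,u_2,u_3) \cup \bigl\{P_i \cup \{u_i\},\ N_i \cup \{\overline{u_{i+1}}\} \mid i=1,2,3\bigr\}.
\]
We use this enforcer twice, the second time only to get the right number of appearances. With three more new variables $v_1,v_2,v_3$, put
\[
\varphi^* := \mathcal{R}(u_1,u_2,u_3) \cup \mathcal{R}(v_1,v_2,v_3) \cup \bigcup_{i=1}^3 \bigl(\psi_i \setminus \{P_i,N_i\}\bigr).
\]

The listed clauses are pairwise different monotone 3-clauses. Each literal in $P_i$ or $N_i$ appears once in each of the two enforcers and nowhere else. The other literals of $\psi_i$ keep their two appearances, and each of $u_i,\overline{u_i},v_i,\overline{v_i}$ appears twice. So $\varphi^*$ is an instance of \textsc{Monotone 3-Sat-$(2,2)$}.

If $\psi$ is satisfiable, we satisfy all three copies, set $u_1,v_1$ true and set $u_2,u_3,v_2,v_3$ false. This satisfies $\varphi^*$. Conversely, let $\beta$ satisfy $\varphi^*$. By~\eqref{eq:cycle}, there is an $i$ with $\beta(u_i)=F$ and $\beta(u_{i+1})=T$. Then $\beta$ satisfies both $P_i$ and $N_i$, and hence all of $\psi_i$. Thus $\varphi^*$ is equisatisfiable with $\psi$, and therefore with $\varphi$.

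\medskip
Finally, $\psi$ has $2n+2(n-2)=4n-4$ variables. So $\varphi^*$ has $3(4n-4)+6$ variables, and $4/3$ times as many clauses. We have proved the following.

\begin{prop}\label{prop:reduction}
From an instance of \textsc{3-Sat-$(2,2)$} with $n$ variables, one can compute in polynomial time an equisatisfiable instance of \textsc{Monotone 3-Sat-$(2,2)$} with $12n-6$ variables and $16n-8$ clauses.
\end{prop}

As \textsc{3-Sat-$(2,2)$} is NP-hard (Lemma~\ref{lem:bks} in the appendix), Döcker's theorem~\cite[Thm.\,1]{doecker19} follows.

\begin{thm}\label{thm:main}
\textsc{Monotone 3-Sat-$(2,2)$} is NP-complete.
\end{thm}

The cases $k \geq 3$, first settled in~\cite{darmann19}, now follow by a routine copying argument. Take three copies of an instance of \textsc{Monotone 3-Sat-$(k,k)$} with no variables in common, and complement all literals in the third copy. For each original variable, with copies $x_1,x_2,x_3$, add $\NAE(x_1,x_2,x_3)$. This yields an instance of \textsc{Monotone 3-Sat-$(k+1,k+1)$} that contains a copy of the given instance. If the given instance has a satisfying assignment, we satisfy the new one by using that assignment on the first two copies and its complement on the third. So the two instances are equisatisfiable, and induction on $k$ gives the next statement.

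\begin{cor}
For every fixed $k \geq 2$, \textsc{Monotone 3-Sat-$(k,k)$} is NP-complete.
\end{cor}

\subsection*{An unsatisfiable instance}

Our proof does not start from an unsatisfiable instance, but it produces one. The formula
\[
\mathcal{S}(x,y,y) \cup \mathcal{S}(x,\overline{y},\overline{y}) \cup \mathcal{S}(\overline{x},z,z) \cup \mathcal{S}(\overline{x},\overline{z},\overline{z})
\]
is an instance of \textsc{3-Sat-$(2,2)$} with 15 variables and 20 clauses. It is unsatisfiable, because the first two enforcers force $x$ to be true and the last two force it to be false. (An unsatisfiable instance of this size is due to Berman et al.; Zhang et al.~\cite{zhang24} showed that there is no smaller one.) By Proposition~\ref{prop:reduction}, we obtain a monotone instance that is somewhat smaller than the one in~\cite{doecker19}, which has 198 variables and 264 clauses.

\begin{cor}
\textsc{Monotone 3-Sat-$(2,2)$} has an unsatisfiable instance with 174 variables and 232 clauses.
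\end{cor}

\appendix

\section{Proof of the non-monotone case}

We assume only that \textsc{3-SAT}, the satisfiability problem for formulas consisting of 3-clauses, is NP-complete~\cite{cook71,garey79}. The following result and the enforcer in its proof are due to Berman et al.~\cite[Thm.\,1]{berman03}.

\begin{lem}\label{lem:bks}
\textsc{3-Sat-$(2,2)$} is NP-hard.
\end{lem}

\begin{proof}
Take an instance of \textsc{3-SAT} with $m$ clauses. For each of its variables $x$, take new variables $p,q$ and add the clauses
\[
\{x,p,q\},\quad \{\overline{x},p,q\},\quad \{x,\overline{p},\overline{q}\},\quad \{\overline{x},\overline{p},\overline{q}\}.
\]
Setting $p$ true and $q$ false satisfies them, so satisfiability is unaffected. Now every literal appears at least twice, and the appearances in excess of two add up to $3m$.

As long as some literal $\ell$ appears more than twice, replace two of its appearances by a new variable $y$ and add $\mathcal{S}(\ell,\overline{y},\overline{y})$, which enforces $y \Rightarrow \ell$. A satisfying assignment for the old formula extends to the new one, with $y$ taking the value of $\ell$. Conversely, a satisfying assignment for the new formula satisfies the old one, since $\ell$ is true whenever $y$ is. The clauses are still pairwise different 3-clauses. Every literal of the four new variables appears exactly twice, the number of appearances of $\ell$ drops by one, and no other literal is affected. After $3m$ such steps, we have an equisatisfiable instance of \textsc{3-Sat-$(2,2)$}.
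\end{proof}

\end{document}
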